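# Optimal Complexity Separation for Networks of Convex Functions and Bilinear Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex–concave minimax problems assembled from a fixed number of black boxes. These are convex functions with Hölder continuous gradients, convex functions with a proximal oracle, and matrices with known singular-value bounds. Each black box occurs once and acts on arbitrary scalar combinations of the primal or of the dual blocks. We assume uniform well-posedness, but not strong convexity. To each oracle we attach a condition number $\kappa_i$, given by the worst-case norm of one block of the inverse Hessian over quadratic models.

When the gradients are Lipschitz and exact, a single method makes $O(\sqrt{\kappa_i}\log(1/\varepsilon))$ calls to every gradient oracle and $O(\kappa_i\log(1/\varepsilon))$ calls to every matrix or proximal oracle. The constants depend only on the number of oracles. For each oracle with $\kappa_i\ge64$, no deterministic method has a better dimension-free order, even if all other oracles are free. For Hölder exponents in $(0,1]$ and for noisy gradients, our upper and lower bounds match up to one logarithmic factor. On trees, the condition numbers are given by an explicit recursion, up to absolute constants.

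## 1 Introduction

Many convex problems are built from several functions and matrices whose evaluation costs differ widely. Examples include linearly constrained programs, imaging models with several operators, and the templates of operator splitting. We consider their common saddle-point form

$$
\min_x\max_y\;F(z)=F_0(z)+\langle g_0,z\rangle+\sum_{i=1}^nF_i(z),\qquad z=(x,y). \tag{1}
$$

Here $x$ and $y$ consist of several blocks, $F_0$ is a known convex–concave quadratic form, and $g_0$ is a known vector. Each $F_i$ contains one unknown function or matrix, which has its own oracle. Section 2 gives the precise model, which we call a *network*.

The best understood network is $f(x)+\langle y,Bx\rangle-g(y)$. For smooth $f$ and $g$, Borodich et al. (2025) found the optimal number of calls to each of its three oracles. The answer involves the effective curvature $\mu_x+\mu_{xy}^2/L_y$, part of which comes from $g$ and $B$. Nguyen and Gasnikov (2026) extended the upper bounds to Hölder and stochastic gradients. Their analysis uses curvature induced by a function only when that function is smooth and the oracles are exact. They leave lower bounds for unequal exponents open.

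Other networks have been treated one at a time, each with its own condition numbers and hard instances. We ask whether one rule gives the cost of every oracle in every network, and whether these costs can always be attained together. For uniformly well-posed networks, both answers are affirmative.

### 1.1 Main Contributions

**One condition number per oracle.** Replace the unknown functions by arbitrary quadratics with the same smoothness. Take the block of the inverse Hessian that joins the arguments of oracle $i$, and let $\Gamma$ be its worst-case norm. We set $\kappa_i=1+L_i\Gamma$, where $L_i$ is the oracle's own constant. Our standing assumption is that the inverse Hessians are uniformly bounded.

**Simultaneous upper bounds.** A priori, $\kappa_i$ says nothing about how an error at one oracle affects another. We prove that all these cross-effects are controlled automatically, in one common norm (Theorem 3.2). This yields a method that attains all the individual complexities at once, up to factors depending on $n$ and the Hölder exponents (Theorem 3.3).

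**Lower bounds for every network.** We turn any quadratic model that nearly attains $\Gamma$ into a hard instance of the same network, with all constants and singular-value bounds preserved (Theorem 3.4). The bounds apply to deterministic methods in high dimension when $\kappa_i\ge64$. They match the upper bounds in smooth noiseless networks, including the logarithm. With Hölder or noisy gradients they match up to that logarithm.

**Explicit rates on trees.** The formula $\mu_x+\mu_{xy}^2/L_y$ is the first step of a continued fraction that runs along the tree (Theorem 4.1). As examples, we compute the separate costs of the four oracles in a two-block linearly constrained problem, and the cost of proximal steps in the bilinear problem.

### 1.2 Related Work

**Complexity separation.** Sliding originates with Lan (2016). Separate optimal counts are known for affine constraints (Salim et al., 2022), for the smooth bilinear problem (Borodich et al., 2025), and for several decentralized constraint patterns (Yarmoshik et al., 2024, 2026). The decentralized results involve a communication graph and joint spectral assumptions, so they are not special cases of ours.

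Nguyen et al. (2026) count partial gradients in multiblock problems, with matching lower bounds for bilinear couplings on disjoint pairs of blocks. Podlipnova et al. (2027) settle nonlinear coupling between two strongly convex blocks. We know of no earlier matching bounds for arbitrary wirings of unknown matrices and functions.

**Splitting methods and control.** Tight contraction factors are available for particular splitting schemes (Giselsson and Boyd, 2017; Ryu et al., 2020). Methods can also be analyzed and synthesized as feedback systems (Lessard et al., 2016; Miller et al., 2026). Our bounds concern the best possible method, which may call its oracles at different frequencies. The definition of $\kappa_i$ is in the spirit of the structured singular value (Doyle, 1982) and of condition-based complexity (Renegar, 1995).

**Techniques.** Our outer loop is the proximal point method under an error bound (Rockafellar, 1976). The inner solver is the recursive sliding method of Borodich et al. (2025), as analyzed by Nguyen and Gasnikov (2026). Hölder functions are handled through the inexact quadratic models of Devolder et al. (2014). The lower bounds use resisting oracles (Nemirovski and Yudin, 1983), geometric chains (Nesterov, 2004), and smoothed maxima (Guzmán and Nemirovski, 2015). The new steps are Theorem 3.2 and the insertion of a chain into an arbitrary network.

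**Paper organization.** Section 2 defines networks. Section 3 states the general results, and Section 4 specializes them to trees. The appendices contain the proofs.

## 2 Definitions and Notations

Norms are Euclidean for vectors and spectral for matrices, and $\|z\|_P^2=\langle Pz,z\rangle$. The symbol $\asymp$ hides absolute constants. The variable $z=(z_1,\dots,z_m)$ has primal blocks, which are minimized, and dual blocks, which are maximized. The matrix $\Sigma$ equals $I$ on primal blocks and $-I$ on dual blocks.

**Definition 1.** A *port* $a$ is a map $W_az=\sum_kw_{ak}z_k$ with real scalar coefficients. It involves either only primal blocks, in which case $s_a=1$, or only dual blocks, in which case $s_a=-1$.

**Definition 2.** A *network* consists of a convex–concave form $F_0(z)=\frac12\sum_{k,l}c_{kl}\langle z_k,z_l\rangle$ with scalar $c_{kl}$, and of $n$ oracles. Oracle $i$ has a port $a=a_i$ and a partner port $a'$, with $a''=a$. There are three kinds.

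- **Gradient oracle.** Here $a'=a$ and $F_i=s_af_i(W_az)$. The function $f_i$ is convex, and $\|\nabla f_i(u)-\nabla f_i(v)\|\le H_i\|u-v\|^{\nu_i}$ on the whole space, with $H_i>0$ and $\nu_i\in(0,1]$. A call returns a conditionally unbiased estimate of $\nabla f_i(u)$ with variance at most $\sigma_i^2$.

- **Matrix oracle.** Here $a$ is primal, $a'$ is dual, and $F_i=\langle W_{a'}z,B_iW_az\rangle$. The matrix is *admissible* if
$$\|B_i\|\le L_i,\qquad \|B_iu\|\ge\mu_a\|u\|,\qquad\|B_i^\top v\|\ge\mu_{a'}\|v\|\quad\text{for all }u,v.$$
We require $L_i>0$ and $0\le\mu_a,\mu_{a'}\le L_i/2$, with $\mu_a=\mu_{a'}$ if both are positive. A call returns $B_iu$ or $B_i^\top v$.

- **Proximal oracle.** This represents $s_ah_i(W_az)$ for a closed proper convex $h_i$. We write it with its multiplier:
$$F_i=s_a\big(\langle v,W_az\rangle-h_i^*(v)\big).$$
The multiplier $v=W_{a'}z$ is a block with $s_{a'}=-s_a$ that occurs neither in $F_0$ nor in another oracle. We set $L_i=1$. A call returns $\operatorname{prox}_{th_i}(u)$ for any chosen $t>0$. By Moreau's identity, this is equivalent to a proximal step on $h_i^*$.

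Ports of different oracles are regarded as distinct. We assume that the coefficient vectors of the ports span $\mathbb R^m$. Any known strong convexity is placed in $F_0$.

An *instance* of a network specifies $g_0$, the functions, admissible matrices, and the block dimensions. The dimensions are arbitrary, zero included, provided that all sums and inner products make sense. Instances are assumed to have a saddle point $z^*$. A method knows the network, the dimensions and $g_0$. Only oracle calls are counted.

Fix an accuracy $\varepsilon>0$. For a gradient oracle, set

$$L_i=H_i^{\frac2{1+\nu_i}}\,\varepsilon^{-\frac{1-\nu_i}{1+\nu_i}}.$$

Thus $L_i=H_i$ when $\nu_i=1$.

**Definition 3.** A *quadratic model* is a function of the form (1) with admissible matrices and with

$$f_i(u)=\tfrac12\langle u,A_iu\rangle,\quad 0\preceq A_i\preceq L_iI,\qquad\qquad h_i^*(v)=\tfrac12\langle v,A_iv\rangle,\quad A_i\succeq0.$$

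Its Hessian is denoted by $\mathbf H$.

Direct sums of quadratic models are quadratic models. If $u_j$ denotes the argument of the $j$-th quadratic at $z$, then

$$
\langle\Sigma z,\mathbf Hz\rangle\ \ge\ \sum_j\langle u_j,A_ju_j\rangle\ \ge\ 0. \tag{2}
$$

Indeed, the bilinear terms cancel and $F_0$ is convex–concave.

## 3 General Networks

### 3.1 Condition Numbers and a Common Norm

**Assumption 3.1 (uniform well-posedness).** Every quadratic model has an invertible Hessian. For all ports $a,b$,

$$\Gamma_{ab}:=\sup\|G_{ab}\|<\infty,\qquad G_{ab}:=W_a\mathbf H^{-1}W_b^\top,$$

where the supremum runs over quadratic models of all dimensions.

The matrix $\Gamma$ is symmetric and depends only on the network and on $\varepsilon$. We define the condition number and the effective curvature of oracle $i$ by

$$\kappa_i=1+L_i\,\Gamma_{a_ia_i'},\qquad\delta_i=L_i/\kappa_i.$$

These definitions use only $n$ entries of $\Gamma$. The next theorem shows that those entries control the others after a rescaling. Its proof is in Appendix A.

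**Theorem 3.2.** Let Assumption 3.1 hold. There is an absolute constant $K\ge1$ such that, for every oracle $i$, each port $a$ of that oracle, and all ports $b,e$,

$$
\delta_i\,\Gamma_{ba}\,\Gamma_{a'e}\le K\,\Gamma_{be}. \tag{3}
$$

Moreover, there are weights $\rho_a>0$ such that

$$
\rho_{a_i}\rho_{a_i'}=\delta_i^2\quad\text{for all }i,\qquad\sqrt{\rho_a\rho_b}\;\Gamma_{ab}\le K\quad\text{for all }a,b. \tag{4}
$$

Fix such weights and put

$$P=\sum_a\rho_aW_a^\top W_a,\qquad\Lambda=2nK.$$

Then $P\succ0$. There are at most $2n$ ports, so every quadratic model satisfies

$$
\|P^{1/2}\mathbf H^{-1}P^{1/2}\|=\big\|\big(\sqrt{\rho_a\rho_b}\,G_{ab}\big)_{a,b}\big\|\le\Lambda. \tag{5}
$$

We measure accuracy by $\|z-z^*\|_P^2$, multipliers included. If all $\nu_i=1$, then $P$ does not depend on $\varepsilon$, and another choice of block weights changes only the arguments of the logarithms below.

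### 3.2 Upper Bounds

Define

$$
\chi_i=\begin{cases}\kappa_i^{\frac{1+\nu_i}{1+3\nu_i}}&\text{for a gradient oracle},\\ \kappa_i&\text{for a matrix or proximal oracle}.\end{cases}
$$

**Theorem 3.3.** Let Assumption 3.1 hold. Let $\theta\in(0,1]$, $\Omega\ge\varepsilon$ and $\ell_\varepsilon=1+\log(\Omega/\varepsilon)$. There is a method, deterministic apart from the oracle noise, that returns $z_{\rm out}$ with

$$\mathbb E\|z_{\rm out}-z^*\|_P^2\le\theta\varepsilon$$

on every instance with $\|z^*\|_P^2\le\Omega$. It satisfies all bounds in Table 1 simultaneously. The hidden constants depend only on $n$, $\theta$ and the exponents.

| Oracle | Number of calls |
|---|---|
| Gradient, $\nu_i=1$ | $O\big(\sqrt{\kappa_i}\,\ell_\varepsilon+\sigma_i^2/(\delta_i\varepsilon)\big)$ |
| Gradient, $0<\nu_i<1$ | $O\big(\chi_i+\ell_\varepsilon+\sigma_i^2/(\delta_i\varepsilon)\big)$ |
| Matrix or proximal | $O(\kappa_i\,\ell_\varepsilon)$ |

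*Table 1: Separate complexities in a uniformly well-posed network.*

Appendix B gives the method and the proof.

### 3.3 Lower Bounds

**Theorem 3.4.** Let Assumption 3.1 hold, and fix an oracle $i$ with $\kappa_i\ge64$. Consider a deterministic method that makes at most $N\ge1$ calls to oracle $i$ and is given all other functions and matrices in full. There is an absolute constant $c>0$ for which the following statements hold.

**(a)** Suppose that all exponents equal $1$. For every $\Omega>0$, there is a noiseless instance with $\|z^*\|_P^2=\Omega$ and
$$\|z_{\rm out}-z^*\|_P^2\ge\tfrac12e^{-512N/\chi_i}\,\Omega.$$

**(b)** For arbitrary exponents in $(0,1]$, suppose that $N\le\chi_i/128$. There is a noiseless instance with $\|z^*\|_P^2\le\Lambda^2\varepsilon$ and $\|z_{\rm out}-z^*\|_P^2\ge c\varepsilon$.

**(c)** Suppose that $i$ is a gradient oracle and $N\le\sigma_i^2/(\delta_i\varepsilon)$. There is an instance with Gaussian noise for which $\|z^*\|_P^2\le\Lambda^2\varepsilon$ and $\mathbb E\|z_{\rm out}-z^*\|_P^2\ge c\varepsilon$.

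The proof is in Appendix C. Take $\theta<c$ and $\Omega\ge\Lambda^2\varepsilon$. Parts (b) and (c) then show that, for oracles with $\kappa_i\ge64$, Table 1 is optimal up to a factor $O(\ell_\varepsilon)$. Part (a) removes this factor in the smooth noiseless case.

**Corollary 3.5.** Let Assumption 3.1 hold, let all gradients be Lipschitz and exact, and let $\Omega\ge4\varepsilon$. For every oracle with $\kappa_i\ge64$, the deterministic dimension-free complexity of reducing $\|z-z^*\|_P^2$ from $\Omega$ to $\varepsilon$ is

$$\Theta_n\big(\chi_i\log(\Omega/\varepsilon)\big)$$

calls to that oracle. One method attains all these orders.

For fixed $n$, therefore, extra calls to cheap oracles cannot reduce the count of such an oracle by more than a constant factor.

## 4 Tree-Structured Problems

Let the blocks be the vertices of a tree in which every edge joins a primal block to a dual block. Vertex $k$ carries

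$$\pm\Big(\frac{\mu_k}2\|z_k\|^2+f_k(z_k)\Big),$$

with the plus sign for primal blocks. We set $L_k=0$ if $f_k$ is absent. Edge $kl$ carries a matrix of norm at most $L_{kl}$, whose action on $z_k$ is bounded below by $\mu_{kl}$.

A vertex $k$ may also carry one proximal term. We regard its multiplier as an extra leaf $l$ with $\mu_l=0$, $L_l=\infty$ and $\mu_{kl}=\mu_{lk}=L_{kl}=1$.

Starting from the leaves, define

$$
\underline m_{l\to k}=\mu_l+\sum_{j\sim l,\ j\ne k}\frac{\mu_{lj}^2}{\overline m_{j\to l}},\qquad
\overline m_{l\to k}=\mu_l+L_l+\sum_{j\sim l,\ j\ne k}\frac{L_{lj}^2}{\underline m_{j\to l}},
$$

with the conventions $1/0=\infty$ and $1/\infty=0$.

**Theorem 4.1.** Let Assumption 3.1 hold, and let $\mu_k>0$ at all vertices other than the multiplier leaves. Then

$$\frac1{\Gamma_{kk}}=\mu_k+\sum_{l\sim k}\frac{\mu_{kl}^2}{\overline m_{l\to k}}.$$

The function $f_k$ has condition number $1+L_k\Gamma_{kk}$. The matrix or proximal oracle on edge $kl$ has condition number

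$$
\kappa_{kl}\asymp\begin{cases}1+L_{kl}\sqrt{\Gamma_{kk}\Gamma_{ll}}&\text{if }\mu_{kl}\mu_{lk}\le\overline m_{k\to l}\,\overline m_{l\to k},\\ L_{kl}/\mu_{kl}&\text{otherwise}.\end{cases}
$$

The proof is in Appendix D. At a uniformly well-posed network, $\Gamma$ is continuous in the coefficients of $F_0$. Such networks with some $\mu_k=0$ are therefore covered by taking limits.

**One edge.** Without proximal terms,

$$1/\Gamma_{xx}=\mu_x+\frac{\mu_{xy}^2}{\mu_y+L_y}.$$

For smooth functions, this is the effective curvature of Borodich et al. (2025) under full-rank conditions. Our theorems apply with the same formula under noise and for $0<\nu_y<1$, where $L_y$ depends on $\varepsilon$.

**Proximal terms.** Add a proximal term to each of the two blocks, and assume $\mu_x,\mu_y>0$. Then $\Gamma_{xx}=1/\mu_x$, so no induced curvature remains in the worst case. The proximal oracle on $x$ has

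$$\kappa\asymp\sqrt{1+\frac{L_x}{\mu_x}+\frac{L_{xy}^2}{\mu_x\mu_y}},$$

regardless of $L_y$.

**Two-block linear constraints.** Consider

$$\min\ f_1(x_1)+f_2(x_2)+\tfrac\mu2\|x_2\|^2\quad\text{subject to}\quad B_1x_1+B_2x_2=b.$$

Let $f_k$ be convex and $L_k$-smooth, with $L_2\ge\mu>0$. Let $\|B_k\|\le M_k$, $\|B_1x_1\|\ge m_1\|x_1\|$ and $\|B_2^\top y\|\ge m_2\|y\|$, where $0<m_k\le M_k/2$.

The Lagrangian is the path $x_1-y-x_2$. Eliminating $x_2$, $y$ and $x_1$ in this order gives uniformly definite pivots, so Assumption 3.1 holds. The recursion yields Table 2.

| Oracle | Order of $\chi_i$ |
|---|---|
| $\nabla f_2$ | $\sqrt{L_2/\mu}$ |
| $B_2$ | $(M_2/m_2)\sqrt{L_2/\mu}$ |
| $B_1$ | $(M_1/m_1)(M_2/m_2)\sqrt{L_2/\mu}$ |
| $\nabla f_1$ | $1+(M_2/m_1)\sqrt{L_1/\mu}$ |

*Table 2: Coefficients of $\log(\Omega/\varepsilon)$ for the two-block constrained problem.*

## 5 Conclusions

In a uniformly well-posed network, one worst-case block of the inverse Hessian determines the cost of each ill-conditioned oracle, and all these costs are attainable together. The characterization is sharp up to factors depending on $n$ for smooth noiseless problems. For positive Hölder exponents and noisy gradients, it is sharp up to a further logarithm.

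We have not treated a matrix that occurs in several terms, the exponent $\nu=0$, or regularity assumed only on a feasible set. Randomized lower bounds and the best dependence on $n$ are also left open.

## Appendix A. Proof of Theorem 3.2

We first record that every admissible matrix lies in a large ball of admissible matrices.

**Lemma A.1.** Let $B$ be admissible for an oracle with norm bound $L$. Put $\mu=\max\{\mu_a,\mu_{a'}\}$ and $r=(L-\mu)/2\ge L/4$. Then $B=B_0+r\mathbf C$ with $\|\mathbf C\|\le1$, where $B_0+r\mathbf C'$ is admissible whenever $\|\mathbf C'\|\le1$. The same holds for the ball of radius $r$ around $B_0\otimes I$.

*Proof.* Let $U$ be the partial isometry in the polar decomposition of $B$, and set $B_0=\frac{L+\mu}2U$. The nonzero singular values of $B$ lie in $[\mu,L]$, so $\|B-B_0\|\le r$. If $\mu_a>0$, then $U$ is an isometry. If $\mu_{a'}>0$, then $U^\top$ is an isometry. The triangle inequality gives all the required bounds. ∎

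Fix an oracle, with constants $L,\delta$ and with port set $\mathcal I$ of size one or two. Define $J$ by $J_{aa'}=1$ for $a\in\mathcal I$, all other entries being zero. Put $X_k=\Gamma(J\Gamma)^k$. Inequalities between these matrices are entrywise.

**Step 1: A Landau-type inequality.** We bound a first derivative of $\mathbf H^{-1}$ by its size and its second derivative. The claim is

$$
X_1\le\frac8tX_0+32\,t\,X_2\qquad\text{for }0<t\le L/4. \tag{6}
$$

Fix ports $b,e$ and $a\in\mathcal I$. Take two quadratic models with nonzero blocks $G^1_{ba}$ and $G^2_{a'e}$, and let $\mathbf H$ be the Hessian of their direct sum. Choose unit vectors $\xi$ in the first summand and $\eta$ in the second such that

$$\|G^1_{ba}\xi\|=\|G^1_{ba}\|,\qquad\|\eta^\top G^2_{a'e}\|=\|G^2_{a'e}\|.$$

Set $\mathbf E=W_a^\top\xi\eta^\top W_{a'}+W_{a'}^\top\eta\xi^\top W_a$. The block of $W_b\mathbf H^{-1}\mathbf E\mathbf H^{-1}W_e^\top$ that maps the second summand to the first is $G^1_{ba}\xi\eta^\top G^2_{a'e}$. Its norm is $\|G^1_{ba}\|\|G^2_{a'e}\|$.

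We construct invertible matrices $\mathbf H_\pm=\mathbf H+\Delta_\pm$ such that $\Delta_+-\Delta_-=2t\mathbf E$ and

$$\Delta_\pm=\sum_{p\in\mathcal I}W_p^\top D_p^\pm W_{p'},\qquad\|D_p^\pm\|\le2t.$$

In addition, every port block of $\mathbf H_\pm^{-1}$ will have norm at most four times the corresponding entry of $\Gamma$.

- For a gradient oracle, replace $A$ by $(1-2t/L)A+tI\pm s_at(\xi\eta^\top+\eta\xi^\top)$. Since $\xi\perp\eta$, its spectrum lies in $[0,L]$.
- For a matrix oracle, replace $B$ by $B-t\mathbf C\pm tZ$, where $Z$ is $\eta\xi^\top$ if $a$ is primal and $\xi\eta^\top$ otherwise. Lemma A.1 shows that this is admissible.
- For a proximal oracle, take $\Delta_\pm=\pm t\mathbf E$. This replaces $\langle v,u\rangle$ by $\langle v,Qu\rangle$, with $\|Q-I\|\le1/4$. In the variable $Q^\top v$, the result is again a quadratic model. Only one port involves $v$, and $\|Q^{-1}\|\le2$, so the port blocks grow by a factor of at most four.

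Now use the identity

$$\mathbf H_\pm^{-1}=\mathbf H^{-1}-\mathbf H^{-1}\Delta_\pm\mathbf H^{-1}+\mathbf H^{-1}\Delta_\pm\mathbf H_\pm^{-1}\Delta_\pm\mathbf H^{-1}.$$

Subtracting its two versions and taking the $(b,e)$ block gives

$$2t\,\|G^1_{ba}\|\|G^2_{a'e}\|\le8\Gamma_{be}+32t^2(X_2)_{be}.$$

Take suprema over both models and sum over $a\in\mathcal I$. This proves (6).

**Step 2: Removing the second-order term.** Let $Y$ be the $\mathcal I\times\mathcal I$ block of $J\Gamma$. Define

$$
g=\begin{cases}1/L+\Gamma_{aa}&\text{for one port},\\ 1/L+\Gamma_{aa'}+\sqrt{\Gamma_{aa}\Gamma_{a'a'}}&\text{for two ports}.\end{cases}
$$

For two ports, the Cayley–Hamilton theorem gives

$$Y^2=2\Gamma_{aa'}Y+(\Gamma_{aa}\Gamma_{a'a'}-\Gamma_{aa'}^2)I\le2gY+g^2I.$$

The bound $Y^2\le2gY+g^2I$ is immediate for one port. Since $X_k=\Gamma_{\cdot\mathcal I}Y^{k-1}J_{\mathcal I\mathcal I}\Gamma_{\mathcal I\cdot}$ for $k\ge1$, we obtain $X_3\le2gX_2+g^2X_1$.

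Multiply (6) on the right by $J\Gamma$, and take $t=1/(128g)$. Then

$$X_2\le1024gX_1+\tfrac12X_2+\tfrac g4X_1,$$

so $X_2\le2049gX_1$. Using (6) again with $t=2^{-18}/g$ gives

$$X_1\le2^{22}g\,\Gamma.$$

For one port, $g=1/\delta$, and (3) follows. For two ports, the $(a,a')$ entry of the last inequality gives $\Gamma_{aa}\Gamma_{a'a'}\le2^{22}g\Gamma_{aa'}\le2^{22}g/\delta$. Hence $g\le1/\delta+\sqrt{2^{22}g/\delta}$, which implies $g\le2^{23}/\delta$. Thus (3) holds with $K=2^{45}$.

**Step 3: The weights.** Write $\delta_a=\delta_i$ for the ports of oracle $i$, and put $M_{ba}=\delta_a\Gamma_{ba'}/K$. By (3), $M_{ba}M_{ae}\le M_{be}$. Therefore the numbers $t_b=\max\{1,\max_eM_{be}\}$ satisfy $M_{ba}t_a\le t_b$. Equivalently,

$$\Gamma_{ba}\le\frac{Kt_b}{\delta_at_{a'}}.$$

Set $\rho_a=\delta_at_{a'}/t_a$, so that $\rho_a\rho_{a'}=\delta_a^2$. Multiplying the bounds for $\Gamma_{ba}$ and $\Gamma_{ab}$ gives $\Gamma_{ab}^2\le K^2/(\rho_a\rho_b)$. ∎

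## Appendix B. Proof of Theorem 3.3

Let $\mathcal F=\Sigma\,\partial F$ be the monotone operator of an instance. Let $\nu$ be the smallest Hölder exponent, or $1$ if there is no gradient oracle.

**Lemma B.1 (error bound).** If $\mathbf r\in\mathcal F(z)$ and $0<t\le1$, then

$$\|z-z^*\|_P^2\le\frac{8\Lambda^2}{t^2}\|\mathbf r\|_{P^{-1}}^2+4n\Lambda t^\nu\varepsilon.$$

In particular, the saddle point is unique.

*Proof.* Put $d=z-z^*$. For each nonlinear term $f_j$ or $h_j^*$, let $W_j$ be the port on which it acts and let $u_j=W_jd$. Let $g_j$ be the difference of its subgradients that occur in $\mathbf r\in\mathcal F(z)$ and $0\in\mathcal F(z^*)$. Monotonicity gives

$$\langle g_j,u_j\rangle\ge0,\qquad\sum_j\langle g_j,u_j\rangle\le\langle\mathbf r,d\rangle.$$

Let $\ell_j=L_j$ for a gradient oracle, and let $\ell_j$ be an arbitrary positive number for a proximal oracle. Set $A_j=0$ if $g_j=0$. Otherwise set

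$$A_j=\min\Big\{\ell_j,\frac{\|g_j\|^2}{\langle g_j,u_j\rangle}\Big\}\frac{g_jg_j^\top}{\|g_j\|^2}.$$

If the second entry attains the minimum, then $A_ju_j=g_j$. If not, $g_j-A_ju_j$ is a multiple of $g_j$ with coefficient in $[0,1]$. In every case,

$$g_j-A_ju_j=A_j^{1/2}e_j,\qquad\|e_j\|^2\le\|g_j\|^2/\ell_j.$$

These $A_j$, together with the matrices of the instance, define a quadratic model. With $M=\Sigma\mathbf H$, we have

$$Md=\mathbf r-\sum_jW_j^\top A_j^{1/2}e_j.$$

Let $\|\phi\|_{P^{-1}}=1$ and $\psi=M^{-\top}\phi$. Since $\Sigma$ commutes with $P$, (5) gives $\|\psi\|_P\le\Lambda$. By (2),

$$\sum_j\|A_j^{1/2}W_j\psi\|^2\le\langle\phi,\psi\rangle\le\Lambda.$$

Apply Cauchy–Schwarz to $\langle\phi,d\rangle=\langle\psi,Md\rangle$ and maximize over $\phi$. Then let $\ell_j\to\infty$ for the proximal oracles. This gives

$$
\|d\|_P\le\Lambda\|\mathbf r\|_{P^{-1}}+\Big(\Lambda\sum_{j\ \rm gradient}\|g_j\|^2/L_j\Big)^{1/2}. \tag{7}
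$$

For a gradient oracle, put $\tilde L=L_jt^{-(1-\nu_j)/(1+\nu_j)}$. By Young's inequality, its Bregman divergence satisfies

$$0\le D_{f_j}(u,v)\le\frac{H_j}{1+\nu_j}\|u-v\|^{1+\nu_j}\le\frac{\tilde L}2\|u-v\|^2+\frac{t\varepsilon}2.$$

Take a gradient step of size $1/\tilde L$ from $u$ on the nonnegative function $D_{f_j}(\cdot,v)$. It shows that

$$\frac{\|\nabla f_j(u)-\nabla f_j(v)\|^2}{2\tilde L}\le D_{f_j}(u,v)+\frac{t\varepsilon}2.$$

Adding the same inequality with $u$ and $v$ exchanged gives $\|g_j\|^2/\tilde L\le\langle g_j,u_j\rangle+t\varepsilon$. Hence

$$\|g_j\|^2/L_j\le\langle g_j,u_j\rangle/t+t^\nu\varepsilon.$$

Substituting into (7) yields

$$\|d\|_P^2\le2\Lambda^2\|\mathbf r\|_{P^{-1}}^2+\frac{2\Lambda}t\|\mathbf r\|_{P^{-1}}\|d\|_P+2n\Lambda t^\nu\varepsilon.$$

Young's inequality completes the estimate. For uniqueness, take $\mathbf r=0$ and let $t\to0$. ∎

We use the following result as the inner solver.

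**Lemma B.2 (Nguyen and Gasnikov, 2026, Theorem K.5 and Corollaries K.6–K.7).** Let $p=\sum_{j\le k}p_j$ and $Q=\sum_{j\le k}Q_j$. With respect to $\|\cdot\|_P$ and its dual norm, suppose that:

- $p_j$ is convex, has a $(\nu_j,\bar H_j)$-Hölder gradient, and has a conditionally unbiased gradient oracle of variance at most $\bar\sigma_j^2$;
- $Q_j$ is monotone, $M_j$-Lipschitz, and evaluated exactly.

For any $R,\tau>0$, recursive sliding can be tuned so that, for all fixed $z_{\rm in}$ and $z$,

$$\mathbb E\big[p(z_{\rm out})-p(z)+\langle Q(z),z_{\rm out}-z\rangle\big]\le\tau\big(R^2+\|z_{\rm in}-z\|_P^2\big).$$

The number of evaluations of the $j$-th pair is

$$O_k\Big(1+\big(\bar H_jR^{\nu_j-1}/\tau\big)^{\frac2{1+3\nu_j}}+\frac{M_j}\tau+\frac{\bar\sigma_j^2}{\tau^2R^2}\Big).$$

To obtain this form, note that their theorem bounds the expectation by $A\|z_{\rm in}-z\|_P^2+A'$, with $A,A'\ge0$. Their corollaries choose the parameters so that $AR^2+A'\le\tau R^2$.

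**The method.** Choose $t\in(0,1]$ with $4n\Lambda t^\nu=\theta/8$, and set

$$\lambda=\frac t{12\Lambda},\qquad\tau=\frac\lambda{64},\qquad R_s^2=2^{-s}\Omega,\qquad z^0=0.$$

While $R_s^2>\theta\varepsilon$, stage $s$ approximates the proximal point $z^+$, defined by $\lambda P(z^s-z^+)\in\mathcal F(z^+)$.

The multiplier $v$ of a proximal oracle enters $\|\cdot\|_P^2$ only through $\rho_{a'}\|v\|^2$. We eliminate it from the subproblem. This replaces its term by $s_a\tilde h_i(W_az)$, where

$$\tilde h_i(u)=\max_v\Big\{\langle v,u\rangle-h_i^*(v)-\frac{\lambda\rho_{a'}}2\|v-v^s\|^2\Big\}.$$

Any known linear term in $v$ has been absorbed into $h_i^*$. The maximizer equals $\nabla\tilde h_i(u)$, costs one proximal call, and is $1/(\lambda\rho_{a'})$-Lipschitz in $u$.

Apply Lemma B.2 to the remaining blocks, starting from $z^s$ with $R=R_s$. One component consists of the known affine operator and the regularizer $\frac\lambda2\|\cdot-z^s\|_P^2$. It needs no oracle calls. By (4), the other components have the following constants:

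- $f_i(W_az)$ has $\bar H=H_i\delta_i^{-(1+\nu_i)/2}$ and $\bar\sigma^2=\sigma_i^2/\delta_i$.
- The skew operator of a matrix term has $M=L_i/\sqrt{\rho_a\rho_{a'}}=\kappa_i$.
- $\tilde h_i(W_az)$ has exponent $1$ and $\bar H=1/(\lambda\rho_a\rho_{a'})=\kappa_i^2/\lambda$.

Complete the output to a point $z^{s+1}$ by setting $v=\nabla\tilde h_i(W_az^{s+1})$ for each multiplier.

**Contraction.** Condition on $z^s$ and use $z^+$ as the comparator. The expression in Lemma B.2 is then the Bregman divergence of $p$ at $z^+$. Smoothness and convexity give

$$D_{\tilde h_i}(u,u^+)\ge\frac{\lambda\rho_{a'}}2\|\nabla\tilde h_i(u)-\nabla\tilde h_i(u^+)\|^2.$$

Thus that expression is at least $\frac\lambda2\|z^{s+1}-z^+\|_P^2$, multipliers included. Monotonicity also gives $\|z^s-z^+\|_P\le\|z^s-z^*\|_P$.

Suppose that $\mathbb E\|z^s-z^*\|_P^2\le R_s^2$. Lemmas B.2 and B.1 yield, respectively,

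$$\mathbb E\|z^{s+1}-z^+\|_P^2\le\frac{R_s^2}{16},\qquad\mathbb E\|z^+-z^*\|_P^2\le\frac{R_s^2}{18}+\frac{\theta\varepsilon}8.$$

Therefore

$$\mathbb E\|z^{s+1}-z^*\|_P^2\le\Big(\frac18+\frac19+\frac14\Big)R_s^2\le R_{s+1}^2.$$

The target is reached after $O(\ell_\varepsilon)$ stages.

**Counting calls.** A stage makes $O(\kappa_i)$ calls to each matrix or proximal oracle. A gradient oracle receives

$$O\Big(1+\chi_i\big(\varepsilon/R_s^2\big)^{\frac{1-\nu_i}{1+3\nu_i}}+\frac{\sigma_i^2}{\delta_iR_s^2}\Big)$$

calls. The last term sums geometrically over the stages, and so does the middle term when $\nu_i<1$. This gives Table 1. ∎

## Appendix C. Proof of Theorem 3.4

We drop the index $i$ from the constants of the selected oracle, and write $a=a_i$.

### C.1 Preliminary Observations

Applying (2) to $z=\mathbf H^{-1}W_b^\top u$ shows that $s_bG_{bb}\succeq0$ for every port $b$.

Fix a quadratic model with $\|G_{aa'}\|\ge\Gamma_{aa'}/2$. If $i$ is a gradient oracle, we may assume that $A_i=0$. Indeed, along the family $tA_i$,

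$$\frac d{dt}(s_aG_{aa})=-G_{aa}A_iG_{aa}\preceq0.$$

In that case, choose a unit vector $\xi_0$ with $s_a\xi_0^\top G_{aa}\xi_0\ge\Gamma_{aa}/2$.

A quadratic need not have a globally Hölder gradient. For parts (b) and (c), we therefore *truncate* each gradient term $j\ne i$. Replace $\frac12\langle u,A_ju\rangle$ by $\psi(\|A_j^{1/2}u\|)$, where $\psi(0)=0$ and $\psi'(t)=\min\{t,\sqrt\varepsilon/2\}$. This function is convex, and its gradient increments are bounded by

$$\min\{L_j\|u-v\|,\sqrt{L_j\varepsilon}\}\le H_j\|u-v\|^{\nu_j}.$$

A saddle point at which every $\langle u_j,A_ju_j\rangle\le\varepsilon/4$ remains a saddle point after truncation. It is unique by Lemma B.1.

### C.2 Proof of Part (a)

We complexify the chosen model. Complex spaces are regarded as real spaces of twice the dimension, with the real part of the inner product.

**Step 1: Inserting an unknown unitary matrix.** We choose $r\in[L/4,L]$ and vectors $\xi=W_a^\top\xi_0$, $\eta=W_{a'}^\top\eta_0$, with $\|\xi_0\|,\|\eta_0\|\le1$. They will have the following property. Whenever $I+E$ is unitary,

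$$
\mathbf H_E=\mathbf H\otimes I+r\big(\eta\xi^*\otimes E+\xi\eta^*\otimes E^*\big) \tag{8}
$$

is the Hessian of a quadratic model in which only oracle $i$ depends on $E$. In the proximal case, this holds after a unitary change of the multiplier.

*Gradient oracle.* Take $r=L/4$ and $\eta_0=-s_a\xi_0$. The new matrix is $A_i=-\frac L4\xi_0\xi_0^*\otimes(E+E^*)$, whose spectrum lies in $[0,L]$.

*Matrix oracle.* Write $B=B_0+r\mathbf C$ as in Lemma A.1, and put

$$\mathbf R=\big[\mathbf C,\ (I-\mathbf C\mathbf C^*)^{1/2}\big],\qquad\Pi=[I,\ 0].$$

Then $\mathbf R\mathbf R^*=I$ and $\mathbf C=\mathbf R\Pi^*$. The square matrix $\Pi^*G_{aa'}\mathbf R$ has norm $\|G_{aa'}\|$. The numerical radius of a complex matrix is at least half its norm. Hence there is a unit vector $\omega$ such that $\xi_0=\Pi\omega$ and $\eta_0=\mathbf R\omega$ satisfy

$$|\xi_0^*G_{aa'}\eta_0|\ge\Gamma_{aa'}/4.$$

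The matrix $Q=I+\omega\omega^*\otimes E$ is unitary. Therefore

$$\mathbf C\otimes I+\eta_0\xi_0^*\otimes E=(\mathbf R\otimes I)\,Q\,(\Pi^*\otimes I)$$

has norm at most one. By Lemma A.1, $B\otimes I+r\eta_0\xi_0^*\otimes E$ is admissible.

*Proximal oracle.* Choose a unit vector $\omega$ with $|\omega^*G_{aa'}\omega|\ge\Gamma_{aa'}/4$. Take $r=1$, $\xi_0=\omega$ and $\eta_0=s_a\omega$. Then (8) replaces $\langle v,u\rangle$ by $\langle v,Qu\rangle$, where again $Q=I+\omega\omega^*\otimes E$. In the variable $\tilde v=Q^*v$, this is a proximal term with

$$h_i^*(\tilde v)=\tfrac12\langle Q\tilde v,(A_i\otimes I)Q\tilde v\rangle,\qquad\operatorname{prox}_{th_i^*}=Q^*\big((I+tA_i)^{-1}\otimes I\big)Q.$$

The change of variable preserves $\|\cdot\|_P$.

In all three cases, one oracle call can be simulated with at most two products with $E$ or $E^*$.

**Step 2: A slowly decaying solution.** For $\zeta\ne0$, define

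$$\mathbf H(\zeta)=\mathbf H+r(\zeta-1)\eta\xi^*+r(\zeta^{-1}-1)\xi\eta^*,\qquad\mathcal D(\zeta)=\det\big(\mathbf H^{-1}\mathbf H(\zeta)\big).$$

Put $\alpha=\xi^*\mathbf H^{-1}\xi$, $\beta=\eta^*\mathbf H^{-1}\eta$ and $\gamma=\xi^*\mathbf H^{-1}\eta$. The determinant formula for a rank-two update gives

$$\mathcal D(\zeta)=\big(1+r\gamma(\zeta-1)\big)\big(1+r\bar\gamma(\zeta^{-1}-1)\big)-r^2\alpha\beta(\zeta-1)(\zeta^{-1}-1).$$

For $|\zeta|=1$, the matrix $\mathbf H(\zeta)$ is (8) with the scalar $E=\zeta-1$, so it is invertible. Thus $\mathcal D$ is real and nonzero on the unit circle, and $\mathcal D(1)=1$. By the Fejér–Riesz factorization,

$$\mathcal D(\zeta)=c_0(1-q\zeta)(1-\bar q/\zeta),\qquad c_0>0,\quad|q|<1.$$

Comparing the values at $1$ and $-1$ gives $|1-q|\le2/\sqrt{\mathcal D(-1)}$.

For a gradient oracle, $\beta=\alpha$ and $\gamma=-|\alpha|$. Hence $\mathcal D(-1)=1+L|\alpha|\ge\kappa/2$.

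For the other two kinds, the ports have opposite signs, so $\alpha\beta\le0$. Hence

$$\sqrt{\mathcal D(-1)}\ge2r|\gamma|-1\ge\frac{\kappa-1}8-1\ge\frac\kappa{16}.$$

Since $\kappa\ge64$, in all cases

$$
|1-q|\le\min\{1/2,\ 32/\chi\},\qquad\log(1/|q|)\le64/\chi. \tag{9}
$$

As $\mathcal D(1/q)=0$, there is a nonzero vector $z_0\in\ker\mathbf H(1/q)$.

Let $T$ be the cyclic shift $Te_k=e_{k+1}$ on $\mathbb C^D$, with indices $0,\dots,D-1$. For $\varphi=\sum_kq^ke_k$,

$$T\varphi-q^{-1}\varphi\in\operatorname{span}\{e_0\},\qquad T^*\varphi-q\varphi\in\operatorname{span}\{e_{D-1}\}.$$

Let $V:\mathbb C^D\to\mathbb C^d$ be an isometry with columns $v_k$, where $d$ is sufficiently large. Set

$$E=V(T-I)V^*,\qquad z^*=z_0\otimes V\varphi,\qquad g_0=-\mathbf H_Ez^*.$$

Then $I+E$ is unitary and $z^*$ is the saddle point. Because $\mathbf H(1/q)z_0=0$, the vector $g_0$ is a combination of $\eta\otimes v_0$ and $\xi\otimes v_{D-1}$, with coefficients independent of $V$.

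In the proximal case, the change of variable turns $\omega\otimes v_0$ into $\omega\otimes v_{D-1}$. So in every case, the data given to the method depend on $V$ only through $v_0$ and $v_{D-1}$.

**Step 3: The resisting oracle.** The method uses at most $2N$ products with $E$ or $E^*$. One more product converts its output from $\tilde v$ to $v$ in the proximal case. Adding dummy products, assume that there are exactly $2N+1$.

Fix $v_0$ and $v_{D-1}$. When the $k$-th product is requested, choose $v_k$ and $v_{D-1-k}$ orthonormal, orthogonal to the earlier columns, and orthogonal to all product arguments seen so far, including the current one. Later columns will also be orthogonal to these arguments. Since $T$ and $T^*$ move an index by one, the answer depends only on the columns already chosen.

Write the converted output as $\sum_j\mathbf e_j\otimes o_j$, where $\mathbf e_j$ is the standard basis of the original model. Choose all remaining columns to be orthogonal also to every $o_j$. The weight matrix on the tensor product is $P\otimes I$, so for $D$ large enough,

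$$\|z_{\rm out}-z^*\|_P^2\ge\|z_0\|_P^2\sum_{k=2N+2}^{D-2N-3}|q|^{2k}\ge\tfrac12|q|^{4N+4}\|z^*\|_P^2.$$

Scale $z_0$ in advance so that $\|z^*\|_P^2=\Omega$. Now (9) and $4N+4\le8N$ prove part (a). ∎

### C.3 Proof of Part (b)

**Matrix and proximal oracles.** Use the preceding construction. From (2), the equation $\mathbf H(1/q)z_0=0$, and (9),

$$
\sum_j\langle u_j,A_ju_j\rangle\le3r|1-q|\,|\xi^*z_0|\,|\eta^*z_0|\le96\,\delta\,\|W_az_0\|\|W_{a'}z_0\|\le48\|z_0\|_P^2.
$$

Here the $u_j$ are evaluated at $z_0$, and the last step uses $\rho_a\rho_{a'}=\delta^2$. Passing to $z^*=z_0\otimes V\varphi$ multiplies both ends by $\|\varphi\|^2$.

Choose $\|z^*\|_P^2=\varepsilon/200$. Truncation then preserves the saddle point, and the truncated functions do not depend on $V$. The bound from part (a) gives an error of at least $e^{-4}\varepsilon/400$.

**Gradient oracles.** We now work over the reals. Take the model and the vector $\xi_0$ from C.1, and put

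$$\xi=W_a^\top\xi_0,\qquad\gamma=s_a\xi^\top\mathbf H^{-1}\xi.$$

Then $\delta\gamma\ge1/4$. Tensor the model with $\mathbb R^d$, set $g_0=0$, and let $f_i(u)=h(X)$, where $X=(\xi_0^\top\otimes I)u$ and $h$ is convex.

If $g=\nabla h(-\gamma g)$, then

$$z^*=-s_a\mathbf H^{-1}\xi\otimes g$$

is a saddle point, with $X^*=-\gamma g$. By (2) and (5),

$$
\sum_{j\ne i}\langle u_j,A_ju_j\rangle\le\gamma\|g\|^2,\qquad\|z^*\|_P^2\le\frac{\Lambda^2\|g\|^2}\delta\le4\Lambda^2\gamma\|g\|^2. \tag{10}
$$

Thus $\gamma\|g\|^2\le\varepsilon/4$ permits truncation and ensures $\|z^*\|_P^2\le\Lambda^2\varepsilon$. Also, $\|z-z^*\|_P^2\ge\delta\|X-X^*\|^2$ for every $z$.

Put $D=2N$, $\beta=\frac14\sqrt{D\varepsilon/\gamma}$ and $\tau=\gamma\beta/D^2$. For orthonormal vectors $v_1,\dots,v_D$, define

$$h(X)=\beta\max_{p\ge0,\ \sum_kp_k=1}\Big\{\sum_{k=1}^Dp_k\big(\langle v_k,X\rangle-k\tau\big)-\frac\tau2\|p\|^2\Big\}.$$

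Its gradient is $\beta\sum_kp_k(X)v_k$, where $p(X)$ is the projection of $(\langle v_k,X\rangle/\tau-k)_k$ onto the simplex. Gradient increments are at most $\beta\min\{2,\|X-X'\|/\tau\}$. Hence the Hölder constant of $\nabla h$ is at most

$$2\beta\tau^{-\nu}\le2D^{\frac{1+3\nu}2}(L\gamma)^{-\frac{1+\nu}2}H\le H.$$

The last inequality uses $L\gamma\ge\kappa/4$ and $D\le\chi/64$.

The equation $g=\nabla h(-\gamma g)$ is solved by $g=\beta\sum_kp_kv_k$, where

$$p_k=\frac1D+\frac{(D+1)/2-k}{D^2+1}\in\Big[\frac1{2D},\frac3{2D}\Big].$$

Indeed, this $p$ lies in the simplex and differs from $(-D^2p_k-k)_k$ by a constant vector. In particular, $\gamma\|g\|^2\le9\varepsilon/64$, as required after (10).

At the $k$-th query $X_k$, choose $v_k$ orthogonal to $X_1,\dots,X_k$ and to the earlier vectors. Later vectors will also be orthogonal to $X_k$. Every entry with index $j>k$ of the vector being projected is then at least $1$ below its $k$-th entry. This forces $p_j(X_k)=0$, so the answer depends only on $v_1,\dots,v_k$.

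Finally, choose $v_{N+1},\dots,v_D$ orthogonal also to the output $X_{\rm out}$. Then

$$\|z_{\rm out}-z^*\|_P^2\ge\delta\gamma^2\beta^2\frac N{4D^2}=\frac{\delta\gamma\varepsilon}{128}\ge\frac\varepsilon{512}.\qquad∎$$

### C.4 Proof of Part (c)

Use the reduction leading to (10), with $d=1$ and $h(X)=\pm\beta X$, where $\beta=\frac14\sqrt{\varepsilon/\gamma}$. Then $\gamma\|g\|^2=\varepsilon/16$ and $X^*=\mp\gamma\beta$. Add independent Gaussian noise of variance $\sigma^2$ along $\xi_0$ to each answer.

The Kullback–Leibler divergence between the two transcripts is at most

$$\frac{2N\beta^2}{\sigma^2}\le\frac1{8\delta\gamma}\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. For one of the two signs, therefore, $|X_{\rm out}-X^*|\ge\gamma\beta$ with probability at least $1/4$. The expected error is at least $\delta\gamma^2\beta^2/4\ge\varepsilon/256$. ∎

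## Appendix D. Proof of Theorem 4.1

By continuity, it suffices to consider models with $A_l\succ0$ at the multiplier leaves. Let $s_l=\pm1$ be the sign of block $l$, and write $B_{lj}$ for the edge matrix oriented to act on $z_l$.

**Step 1: Vertices.** Remove the edge $lk$ and eliminate all vertices on the side of $l$ other than $l$ itself. The Schur complement is $s_lS_{l\to k}$, where

$$S_{l\to k}=\mu_lI+A_l+\sum_{j\sim l,\ j\ne k}B_{lj}^\top S_{j\to l}^{-1}B_{lj}.$$

By induction, its spectrum lies in $[\underline m_{l\to k},\overline m_{l\to k}]$. The same induction shows that both endpoints are attained, or approached, with $z_l$ one-dimensional:

- For the upper endpoint, take $A_l=L_l$ and $B_{lj}=L_{lj}$, with the children at their lower endpoints.
- For the lower endpoint, take $A_l=0$ and $B_{lj}=\mu_{lj}$, with the children at their upper endpoints. If $\mu_{lj}=0$, give that entire subtree dimension zero.

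Eliminating all neighbors of $k$ in this way gives the formula for $\Gamma_{kk}$.

**Step 2: Edges.** Put $S=S_{k\to l}$, $S'=S_{l\to k}$ and $B=B_{kl}$. Up to signs, the response $(x,y)$ at $(k,l)$ to a unit vector $e$ applied at $l$ solves

$$Sx+B^\top y=0,\qquad Bx-S'y=e.$$

Consequently $\langle Sx,x\rangle+\langle S'y,y\rangle=-\langle e,y\rangle\le\Gamma_{ll}$. It follows that

$$\underline m_{k\to l}\|x\|^2\le\Gamma_{ll},\qquad\mu_{kl}\|x\|\le1+\sqrt{\overline m_{l\to k}\Gamma_{ll}}.$$

Recall that $1/\Gamma_{kk}=\underline m_{k\to l}+\mu_{kl}^2/\overline m_{l\to k}$. If $\mu_{kl}=0$ or $\overline m_{l\to k}=\infty$, we obtain $\Gamma_{kl}^2\le\Gamma_{kk}\Gamma_{ll}$. Otherwise,

$$
\Gamma_{kl}^2\le\Gamma_{kk}\big(3\Gamma_{ll}+2/\overline m_{l\to k}\big). \tag{11}
$$

Suppose first that $\mu_{kl}\mu_{lk}\le\overline m_{k\to l}\overline m_{l\to k}$. When $\mu_{kl}>0$, we have $\mu_{lk}\in\{0,\mu_{kl}\}$, and hence $1/\Gamma_{ll}\le2\overline m_{l\to k}$. So $\Gamma_{kl}^2\le7\Gamma_{kk}\Gamma_{ll}$ throughout this case. Conversely, (4) gives $L_{kl}\sqrt{\Gamma_{kk}\Gamma_{ll}}\le K\kappa_{kl}$. This proves the first formula.

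In the remaining case, $\mu_{kl}=\mu_{lk}=\mu$ and $\mu^2>\overline m_{k\to l}\overline m_{l\to k}$. Substituting $\Gamma_{kk}\le\overline m_{l\to k}/\mu^2$ and $\Gamma_{ll}\le\overline m_{k\to l}/\mu^2$ into (11) gives $\Gamma_{kl}^2\le5/\mu^2$. Any model with one-dimensional blocks and $B=\mu$ has

$$|G_{kl}|=\frac\mu{SS'+\mu^2}\ge\frac1{2\mu}.$$

Therefore $\kappa_{kl}\asymp L_{kl}/\mu$. ∎
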